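# SILVER revisited: Short convergence proofs for single-loop variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

SILVER (Oko et al., 2024) is a variance-reduced method for nonconvex finite sums that never refreshes its estimator with a full gradient. Its main guarantee is the optimal gradient complexity under Hessian heterogeneity, and the published proof unrolls the estimator over its whole sampling history. We give a proof that needs neither this expansion nor a Lyapunov function. When the errors of an entire run are measured in one norm, one triangle inequality and one orthogonality relation bound them. The argument covers every minibatch size, both initializations and perturbed iterates. Changing the weights in the norm gives exponential convergence under the Polyak-Łojasiewicz (PL) condition. It also gives a proof of second-order optimality without the usual induction, because the rescaled difference of two coupled runs performs inexact gradient descent on a convex quadratic.

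## 1. INTRODUCTION

### 1.1. Variance Reduction without Full Gradients

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}$$

with smooth, possibly nonconvex components. A point is $\varepsilon$-stationary if $\|\nabla f(x)\|\le\varepsilon$. It is an $(\varepsilon,\delta)$-second-order stationary point (SOSP) if also $\lambda_{\min}(\nabla^2f(x))\ge-\delta$.

Oko et al. (2024) introduced SILVER, which combines the gradient table of SAGA (Defazio et al., 2014) with the recursive update of SARAH (Nguyen et al., 2017). Their main result (Theorem 1) is that it finds an $\varepsilon$-stationary point using $O(n+\Delta(\zeta\sqrt n\vee Lb)/\varepsilon^2)$ gradients. Here $\Delta$ is the initial gap, $L$ the smoothness, $\zeta$ the Hessian heterogeneity and $b$ the minibatch size. Their Theorems 2 and 3 add second-order optimality and exponential convergence under the PL condition.

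### 1.2. Existing Proofs

The original proof expresses the error at time $t$ through the sets of indices not sampled between $s$ and $t$, for all $s\le t$. These sets are correlated with each other and with the iterates, and three auxiliary lemmas handle the resulting terms. The second-order proof repeats these estimates with high probability, then runs a simultaneous induction on three bounds.

The closest later work that we know is SILAGE (Sokolov et al., 2026), a method for nested sums that contains noiseless SILVER with $b=1$. Like the analysis of ZeroSARAH (Li et al., 2021b), its proof derives one-step inequalities for the squared errors of the table and of the estimator. It then fits the coefficients of a Lyapunov function to them. This avoids the sampling history, but the cross terms and coefficients must be balanced. We therefore ask:

*Can the guarantees of SILVER be read directly from its update rule?*

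### 1.3. Our Contributions

We reprove all three theorems for the unchanged algorithm, keeping their original numbers.

- **Main theorem.** The variance analysis consists of two displayed inequalities, (6) and (7). The table error is never expanded as a square, so there is no cross term to split and no potential to fit. The initialization is the time-zero case of the same recursion. (Theorem 1)
- **Second-order optimality.** Escape from a saddle point follows from the same two lemmas as the main theorem, applied to the difference of two runs. One use of Burkholder's inequality gives the high-probability bound on the trajectory. (Theorem 2)
- **PL condition.** The proof of the main theorem, with geometric weights, gives the exponential rate. (Theorem 3)

*Table 1.* Comparison of proofs for SILVER.

| Proof | Scope | Estimator error | Saddle escape |
|---|---|---|---|
| Oko et al. (2024) | Theorems 1–3 | Expansion over the history, three auxiliary lemmas | Three-part induction, matrix-power estimate, concentration at every step |
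| Sokolov et al. (2026) | First order, $b=1$, no noise | One-step recursions, fitted Lyapunov function | Not covered |
| **This paper** | Theorems 1–3 | Triangle inequality, orthogonality | The two first-order lemmas, Markov's inequality |

We do not treat the federated extension or the lower bound of Oko et al. (2024). Appendix A lists the ideas taken from earlier work.

## 2. PRELIMINARIES

The $f_i$ are twice continuously differentiable. The assumptions are those of Oko et al. (2024), except that the first is weaker than their averaged or componentwise smoothness.

**Assumption 1.** *$\nabla f$ is $L$-Lipschitz.*

**Assumption 2.** *$f^*:=\inf f>-\infty$. We write $\Delta:=f(x^0)-f^*$.*

The next assumption is used only for Option II of the algorithm. We set $\sigma=\sigma_c$ under Option II and $\sigma=0$ under Option I.

**Assumption 3.** *$\|\nabla f_i(x^0)-\nabla f(x^0)\|\le\sigma_c$ for all $i$.*

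The second-order result needs Lipschitz Hessians and the uniform version (b) of the heterogeneity bound.

**Assumption 4.** *Each $\nabla^2f_i$ is $\rho$-Lipschitz.*

**Assumption 5.** *For all $x$:*

*(a) $\frac1n\sum_i\|\nabla^2f_i(x)-\nabla^2f(x)\|^2\le\zeta^2$;*

*(b) $\max_i\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\zeta$.*

The last assumption is the PL condition.

**Assumption 6.** *$\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.*

**Notation.** Let $q=b/n$. A *table* is a list $a=(a_1,\dots,a_n)$ of vectors in $\mathbb R^d$. For a set $I$ of $b$ indices, put

$$\bar a=\frac1n\sum_{i=1}^na_i,\qquad \bar a_I=\frac1b\sum_{i\in I}a_i,\qquad |a|^2=\frac1n\sum_{i=1}^n\|a_i\|^2 .$$

A table is *centered* if $\bar a=0$. Subtracting $\bar a$ from every entry does not increase $|a|$.

## 3. ANALYSIS OF SILVER

### 3.1. Algorithm Description

The minibatches $I^t$ are uniform $b$-element subsets of $[n]$. The perturbations $\xi^t$ are uniform in the ball of radius $r$ about the origin. All are independent.

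> **Algorithm 1** SILVER (Oko et al., 2024)
>
> Option I: $y_i^0=\nabla f_i(x^0)$ for all $i$.
>
> Option II: $y_i^0=\frac1b\sum_{j\in I^0}\nabla f_j(x^0)$ for all $i$.
>
> For $t=1,2,\dots$:
>
> 1. $x^t=x^{t-1}-\eta\bar y^{t-1}+\xi^t$.
> 2. For $i\in I^t$, set $y_i^t=\nabla f_i(x^t)$.
> 3. For $i\notin I^t$, set $y_i^t=y_i^{t-1}+\frac1b\sum_{j\in I^t}(\nabla f_j(x^t)-\nabla f_j(x^{t-1}))$.

Producing $x^0,\dots,x^k$ takes at most $2bk$ component gradients, plus $n$ under Option I.

Let $\mathcal F_t$ be the information available just before $I^t$ is drawn, which includes $x^t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Over a finite horizon all random vectors below are bounded, so their moments are finite.

**The Error Recursion.** Let $e_i^t=y_i^t-\nabla f_i(x^t)$, so that $\bar e^t$ is the error of the gradient estimator. For $t\ge1$ put

$$s^t=x^t-x^{t-1},\qquad u_i^t=\nabla(f_i-f)(x^t)-\nabla(f_i-f)(x^{t-1}).$$

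Put $u^0=0$ under Option I and $u_i^0=\nabla(f_i-f)(x^0)$ under Option II. Each $u^t$ is centered and $\mathcal F_t$-measurable. Assumption 3, and Assumption 5-(a) integrated along a segment, give

$$|u^0|\le\sigma,\qquad |u^t|\le\zeta\|s^t\|\quad(t\ge1).\tag{1}$$

Under Assumption 5-(b), these bounds hold for every entry.

Set $e^{-1}=0$, $\chi_i^0=1$, and $\chi_i^t=\mathbb 1[i\notin I^t]$ for $t\ge1$. Then the initialization and the update both read

$$e_i^t=\chi_i^te_i^{t-1}+v_i^t,\qquad v_i^t:=\chi_i^t\big(\bar u^t_{I^t}-u_i^t\big).\tag{2}$$

The vectors $\bar u^t_{I^t}-u_i^t$ sum to zero over $i\in I^t$. The mask therefore does not affect their mean, and $\bar v^t=\bar u^t_{I^t}$. Averaging (2) gives $\bar e^t=\bar e^{t-1}-q\bar e^{t-1}_{I^t}+\bar u^t_{I^t}$, that is,

$$\bar e^t=(1-q)\bar e^{t-1}+N^t,\qquad N^t:=\bar a^t_{I^t}-\bar a^t,\qquad a^t:=u^t-qe^{t-1}.\tag{3}$$

So the estimator error contracts by $1-q$ and receives the sampling noise of a table that is known before $I^t$ is drawn.

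### 3.2. Convergence Guarantees

**First-order Optimality**

**Theorem 1.** *Let Assumptions 1, 2, 5-(a) and, for Option II, 3 hold. If $1\le b\le n$ and $\eta\le\frac1{2L}\wedge\frac b{10\zeta\sqrt n}$, then for every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac1T\Big(\frac{2\Delta}\eta+\frac{25n\sigma^2}{b^2}\Big)+\frac{r^2}{\eta^2}.$$

*In particular, take $\eta$ of the largest permitted order and $r\le\eta\varepsilon/2$. Then $\min_t\mathbb E\|\nabla f(x^t)\|\le\varepsilon$ is reached with gradient complexity*

$$O\Big(n+\frac{\Delta(\zeta\sqrt n\vee Lb)}{\varepsilon^2}\Big)\ \ \text{(Option I)},\qquad O\Big(\frac{\Delta(\zeta\sqrt n\vee Lb)+\frac nb\sigma_c^2}{\varepsilon^2}\Big)\ \ \text{(Option II)}.$$

The proof, in Appendix C.1, compares the whole sequence of errors with the whole sequence of inputs. Let $\omega_t\ge0$ be bounded, $\mathcal F_t$-measurable weights that vanish after a fixed time. For a random sequence of tables define the seminorm

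$$\|a\|_\omega^2=\sum_{t\ge0}\mathbb E\big[\omega_t|a^t|^2\big],$$

and likewise for a sequence of vectors.

**Lemma 1.** *Let $u^t$ be any bounded, centered, $\mathcal F_t$-measurable tables. Let $e^t$ obey (2) with $e^{-1}=0$, where $\chi^0_i$ is either identically $1$ or equal to $\mathbb 1[i\notin I^0]$. Suppose that $\omega_t\le\theta\omega_{t-1}$ for all $t\ge1$, with $0<\theta\le(1-q/4)^{-1}$. Then*

$$\|\bar e\|_\omega^2\le\frac{25}{b\,(q\vee(1-\theta))}\|u\|_\omega^2\le\frac{25n}{b^2}\|u\|_\omega^2 .$$

Theorem 1 needs only $\omega_t=\mathbb 1[t<T]$ and $\theta=1$.

**Second-order Optimality**

In the next statement, $\ell$ accounts for all logarithmic factors.

**Theorem 2.** *Let Assumptions 1, 2, 4, 5-(b) and, for Option II, 3 hold. Let $\nu\in(0,1)$, $\ell\ge2$ and $\varepsilon_*=\varepsilon\wedge\frac{\delta^2}{400\rho\ell^2}$. Suppose that*

$$b\ge n\wedge\Big(\sqrt n\vee\Big(\frac{200\ell\zeta}{\delta}\Big)^2\Big),\qquad \eta\le\frac1{4L}\wedge\frac b{23\ell^2\zeta\sqrt n},\qquad 0<r\le\frac{\eta\varepsilon_*}{60},$$

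$$T>\frac{3200}{\varepsilon_*^2}\Big(\frac\Delta\eta+\frac{64\ell^4n\sigma^2}{b^2}\Big),\qquad 2^\ell\ge\frac{3nT}\nu\vee\frac{d\delta}{\rho r}.$$

*Then, with probability at least $1-\nu$, one of $x^0,\dots,x^{T-1}$ is an $(\varepsilon,\delta)$-SOSP.*

Oko et al. (2024) assume here that every $f_i$ is $L$-smooth. One may then take $\zeta\le2L$ and $\eta=1/(46\ell^2L)$. Since $T$ and $1/r$ can be chosen polynomial in $\ell$ and the problem parameters, a logarithmic $\ell$ meets the last condition. This recovers their bound

$$\tilde O\Big(n+\Big(L\Delta+\frac{n\sigma^2}{b^2}\Big)\Big(\frac1{\varepsilon^2}+\frac{\rho^2}{\delta^4}\Big)b\Big)\qquad\text{for}\quad b=\tilde\Omega\Big(\sqrt n+\frac{\zeta^2}{\delta^2}\Big),$$

under both options.

The idea of the proof is as follows. Suppose the Hessian $H$ at the current point has least eigenvalue $-\gamma$, and two runs differ by a perturbation along the corresponding eigenvector. Their difference, divided by $(1+\eta\gamma)^t$, performs inexact gradient descent on $\frac12z^\top(H+\gamma I)z$. It starts at a minimizer of this convex quadratic, so it hardly moves. The unscaled difference therefore grows exponentially. The details are in Appendix C.2.

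**Exponential Convergence under PL Condition**

**Theorem 3.** *Add Assumption 6 to the assumptions and step-size condition of Theorem 1, and let $\alpha=\eta\mu\wedge\frac b{4n}$. Then for every $T\ge1$,*

$$\mathbb E[f(x^T)-f^*]\le(1-\alpha)^{T-1}\Big(\Delta+\frac{13\eta n\sigma^2}{b^2}\Big)+\frac{r^2}{2\eta\alpha}.$$

*In particular, take $\eta$ of the largest permitted order and $r\le\eta\sqrt{\frac{\varepsilon\mu}6}\wedge\sqrt{\frac{\eta\varepsilon b}{24n}}$. Then $\mathbb E[f(x^T)-f^*]\le\varepsilon$ is reached with gradient complexity*

$$O\Big(\Big(\frac{Lb}\mu\vee\frac{\zeta\sqrt n}\mu\vee n\Big)\log\Big(2+\frac{\Delta+n\sigma^2/(Lb^2)}\varepsilon\Big)\Big).$$

The original statement prints $n\sigma_c/(bL)$ inside the logarithm. Its proof produces a term of order $\eta n\sigma_c^2/b^2$, as does ours in Appendix C.3.

## 4. CONCLUSION

The error of SILVER depends linearly on the centered gradient increments, and Lemma 1 bounds the norm of this dependence by $5\sqrt n/b$. Constant weights give the main theorem, increasing weights give the PL rate, and decreasing weights cut off at a stopping time give escape from saddle points. None of these needs a bound on the error at an individual iteration.

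# Appendix

Appendix A records the sources of the techniques, Appendix B collects three standard tools, and Appendix C contains the proofs.

## A. ADDITIONAL LITERATURE REVIEW

**Variance Bounds.** Following the table error alongside the estimator error is the approach of Li et al. (2021b) and Sokolov et al. (2026). The latter treat a more general problem and obtain a better step-size constant for $b=1$. Jiang et al. (2025) compare summed errors with summed squared steps for other estimators. Bounding gains between weighted sequence norms is the small-gain method of control theory, used in optimization by Nedić et al. (2017). Our contribution is to apply such a norm directly to the identities (2) and (3). Lemma 2 is the descent lemma of Li et al. (2021a).

**Saddle Points.** The two-run coupling is due to Jin et al. (2017). Reflecting the noise, and the principle that a run which does not decrease its objective must stay localized, appear in Jin et al. (2021). Ge et al. (2019), Li (2019) and Oko et al. (2024) adapt the coupling to variance reduction, and our linearization of the component gradients follows them. The bound on the age of table entries in Lemma 4 also comes from Oko et al. (2024). We are not aware of an earlier proof that applies the descent lemma to the rescaled difference of the two runs.

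## B. TOOLS

**Sampling.** For a fixed table $a$ and a uniform $b$-element set $I$,

$$\mathbb E\,\bar a_I=\bar a,\qquad \mathbb E\|\bar a_I-\bar a\|^2\le|a|^2/b.\tag{4}$$

To see the inequality, center $a$ and expand the square. Two distinct sampled entries have expected inner product $-|a|^2/(n-1)\le0$.

**Lemma 2.** *Let $\nabla F$ be $L'$-Lipschitz, $0<\eta\le1/(2L')$, and $x^+=x-\eta(\nabla F(x)+h)$. Then*

$$\|\nabla F(x)\|^2+\frac{\|x^+-x\|^2}{2\eta^2}\le\frac2\eta\big(F(x)-F(x^+)\big)+\|h\|^2.\tag{5}$$

*Proof.* With $g=\nabla F(x)+h$, smoothness gives

$$\tfrac2\eta\big(F(x^+)-F(x)\big)\le-2\langle\nabla F(x),g\rangle+\tfrac12\|g\|^2=\|h\|^2-\|\nabla F(x)\|^2-\tfrac12\|g\|^2.\qquad\square$$

We quote one result without proof. It is needed only for Theorem 2.

**Proposition 1** (Burkholder, 1988)**.** *Let $X_1,\dots,X_k$ be bounded martingale differences in a Hilbert space, and let $p\ge2$. Then*

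$$\Big\|\sum_jX_j\Big\|_{L^p}\le(p-1)\Big\|\Big(\sum_j\|X_j\|^2\Big)^{1/2}\Big\|_{L^p}.$$

## C. PROOFS FOR SILVER

### C.1. First-order Optimality (Proof of Theorem 1)

*Proof of Lemma 1.* Write $e_-$ for the delayed sequence $(e^{t-1})_{t\ge0}$. The condition on the weights gives $\|e_-\|_\omega^2\le\theta\|e\|_\omega^2$ and $\|\bar e_-\|_\omega^2\le\theta\|\bar e\|_\omega^2$.

For $t\ge1$, each entry of $e^{t-1}$ survives the mask with conditional probability $1-q$. Since $u^t$ is centered, (4) gives $\mathbb E_t|v^t|^2\le|u^t|^2+\mathbb E_t\|\bar u^t_{I^t}\|^2\le2|u^t|^2$. The triangle inequality in (2) therefore yields

$$\sqrt{1-q/4}\;\|e_-\|_\omega\le\|e\|_\omega\le\sqrt{1-q}\;\|e_-\|_\omega+\sqrt2\,\|u\|_\omega.\tag{6}$$

The two coefficients of $\|e_-\|_\omega$ differ by at least $3q/8$. Hence $q\|e_-\|_\omega\le4\|u\|_\omega$, and $a=u-qe_-$ satisfies $\|a\|_\omega\le5\|u\|_\omega$.

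Identity (3) was derived from (2) and centering alone, and holds for either choice of $\chi^0$. Its two terms are orthogonal because $\mathbb E_tN^t=0$. So, by (4),

$$\|\bar e\|_\omega^2=(1-q)^2\|\bar e_-\|_\omega^2+\|N\|_\omega^2\le\theta(1-q)^2\|\bar e\|_\omega^2+\frac{25}b\|u\|_\omega^2.\tag{7}$$

Since $\theta(1-q)^2\le(1-q)\wedge\theta$, rearranging proves the lemma. $\square$

*Proof of Theorem 1.* Let $\omega_t=(1-\alpha)^{-t}\mathbb 1[t<T]$ with $0\le\alpha\le q/4$. We need only $\alpha=0$ here, and keep $\alpha$ for use in Appendix C.3. We have $25n\zeta^2/b^2\le1/(4\eta^2)$ and $\omega_t\le2\omega_{t-1}$. Thus Lemma 1 and (1) give

$$\|\bar e\|_\omega^2\le\frac{25n\sigma^2}{b^2}+\frac1{2\eta^2}\sum_{t<T}\omega_t\,\mathbb E\|s^{t+1}\|^2.$$

Apply (5) to $f$ at $x^t$ with $h=\bar e^t-\xi^{t+1}/\eta$. The perturbation has mean zero and is independent of $\bar e^t$, so $\mathbb E\|h\|^2\le\mathbb E\|\bar e^t\|^2+r^2/\eta^2$. When we sum with weights $\omega_t$, the squared steps cancel. With $\Delta_t=\mathbb E[f(x^t)-f^*]$, what remains is

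$$\sum_{t<T}\omega_t\,\mathbb E\|\nabla f(x^t)\|^2\le\frac2\eta\sum_{t<T}\omega_t(\Delta_t-\Delta_{t+1})+\frac{25n\sigma^2}{b^2}+\frac{r^2}{\eta^2}\sum_{t<T}\omega_t.\tag{8}$$

For $\alpha=0$ this telescopes to the stated inequality. For the complexity bounds, take $T=1+\big\lfloor2\varepsilon^{-2}(2\Delta/\eta+25n\sigma^2/b^2)\big\rfloor$ and use Jensen's inequality. $\square$

### C.2. Second-order Optimality (Proof of Theorem 2)

The hypotheses of Theorem 2 are in force throughout this subsection. Put

$$c=\frac1{200},\qquad R=\frac{c\delta}{\rho\ell},\qquad M=\Big\lfloor\frac{2\ell}{\eta\delta}\Big\rfloor.$$

We show that negative curvature makes the iterate move, and that the total movement is limited.

**Lemma 3.** *Start the loop of Algorithm 1 from any table and any point $x_*$ with $\lambda_{\min}(\nabla^2f(x_*))\le-\delta$. With probability at least $1/4$, the iterate leaves the closed ball $B$ of radius $R$ about $x_*$ within $M$ steps.*

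*Proof.* Label the starting state as time $-1$. Let $H_i=\nabla^2f_i(x_*)$ and $H=\nabla^2f(x_*)$. Let $\psi$ be a unit eigenvector for the least eigenvalue $-\gamma$ of $H$. Then $\delta\le\gamma\le L$ and $\eta\gamma\le1/4$. Set $\lambda=1+\eta\gamma$ and $m=\lfloor\ell/(\eta\gamma)\rfloor$, so that $1\le m\le M-1$.

**The coupling.** A second run, marked by tildes, uses the same starting state and randomness, except that $\tilde\xi^0=\xi^0-2\langle\xi^0,\psi\rangle\psi$. The two runs have the same law.

A ball contains the double cone over its equatorial section, so the density of $\langle\xi^0,\psi\rangle$ is at most $d/(2r)$. Hence $\kappa:=2|\langle\xi^0,\psi\rangle|\ge2r/(3d)$ with probability at least $2/3$. Condition on such a value of $\xi^0$, and define

$$z^t=\lambda^{-t}(x^t-\tilde x^t),\qquad p_i^t=\lambda^{-t}\big(\nabla f_i(x^t)-\nabla f_i(\tilde x^t)\big)-H_iz^t .$$

Note that $z^0=\pm\kappa\psi$. Let $\tau$ be the first $t\ge0$ at which $t=m$, or one of the runs is outside $B$, or $\|z^t-z^0\|>\kappa/2$. For $t<\tau$ we have $\|z^t\|\le2\kappa$ and, by Assumption 4, $\|p_i^t\|\le2\rho R\kappa$. Put

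$$\omega_t=\lambda^{-2t}\,\mathbb 1[t<\tau],\qquad Z^2=\mathbb E\sum_{0\le t<\tau}\|z^{t+1}-z^t\|^2.$$

The weight $\omega_t$ is $\mathcal F_t$-measurable.

**Applying Lemma 2.** Let $h^t$ be the mean of the table $e^t-\tilde e^t$. Subtracting the two updates gives

$$z^{t+1}=z^t-\frac\eta\lambda\Big((H+\gamma I)z^t+\bar p^t+\lambda^{-t}h^t\Big).$$

The function $F(z)=\frac12z^\top(H+\gamma I)z$ is nonnegative and $2L$-smooth, and $F(z^0)=0$. Sum (5), with step size $\eta/\lambda$, over $t<\tau$. The function values contribute a nonpositive amount, so

$$Z\le\sqrt2\,\eta\big(2\sqrt m\,\rho R\kappa+\|h\|_\omega\big).\tag{9}$$

**Applying Lemma 1.** By linearity, $e-\tilde e$ obeys (2) with input $\hat u=u-\tilde u$, and it vanishes at time $-1$. Take $\theta=\lambda^{-2}$, for which $1-\theta\ge\eta\gamma$. Lemma 1 gives

$$\|h\|_\omega\le G\|\hat u\|_\omega,\qquad G=\frac5{\sqrt{b\,(q\vee\eta\gamma)}}.$$

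If $b=n$, then $h=0$ and we take $G=0$ instead.

Assumption 5 gives $|\hat u^0|\le\zeta\kappa$. For $1\le t<\tau$,

$$\lambda^{-t}\hat u_i^t=(H_i-H)(z^t-z^{t-1}/\lambda)+(p_i^t-\bar p^t)-(p_i^{t-1}-\bar p^{t-1})/\lambda,$$

so $\lambda^{-t}|\hat u^t|\le\zeta\|z^t-z^{t-1}\|+2\zeta\eta\gamma\kappa+4\rho R\kappa$. Since $1+2\sqrt m\,\eta\gamma\le2\sqrt\ell$, the triangle inequality gives

$$\|\hat u\|_\omega\le\zeta\big(2\sqrt\ell\,\kappa+Z\big)+4\sqrt m\,\rho R\kappa.\tag{10}$$

**Separation.** The choices of $b$ and $R$ ensure

$$G\le5,\qquad \eta\sqrt m\,G\zeta\le5c/\sqrt\ell,\qquad \eta m\rho R\le c.$$

With these, (9) and (10) give $\sqrt m\,Z\le\sqrt2\,c\,(32\kappa+5Z)$, and hence $\sqrt m\,Z\le\kappa/4$. By Cauchy–Schwarz, $\mathbb E\|z^\tau-z^0\|^2\le mZ^2\le\kappa^2/16$. By Markov's inequality, $\|z^\tau-z^0\|\le\kappa/2$ with probability at least $3/4$.

On that event one of the runs is outside $B$ at time $\tau$. If $\tau<m$, this follows from the definition of $\tau$. If $\tau=m$, then $\lambda^m\ge2^{m\eta\gamma}\ge2^{\ell-1}$ gives

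$$\|x^m-\tilde x^m\|\ge\frac{\lambda^m\kappa}2\ge\frac{2^\ell r}{6d}\ge\frac\delta{6\rho}>2R.$$

Removing the conditioning, at least one run leaves $B$ with probability at least $\frac23\cdot\frac34=\frac12$. The runs have the same law, so each leaves with probability at least $1/4$. $\square$

**Lemma 4.** *With probability at least $1-2nT2^{-\ell}$, for all $0\le k\le T$,*

$$\frac2\eta\big(f(x^k)-f^*\big)+\sum_{t<k}\Big(\|\nabla f(x^t)\|^2+\frac{\|s^{t+1}\|^2}{2\eta^2}\Big)\le W_0:=16\Big(\frac\Delta\eta+\frac{64\ell^4n\sigma^2}{b^2}+\frac{Tr^2}{\eta^2}\Big).\tag{11}$$

*Proof.* Let $A=\lceil\ell/q\rceil$. Let $\tau$ be the first $t>A$ such that $I^{t-A},\dots,I^{t-1}$ fail to cover $[n]$, capped at $T$. Then $\{t<\tau\}\in\mathcal F_t$, and $\mathbb P(\tau<T)\le nT(1-q)^A\le nT2^{-\ell}$.

Put $U_t=\max_i\|u_i^t\|$, with $U_t=0$ for $t<0$, and put $U^2=\sum_{t<\tau}U_t^2$. For $t<\tau$, recursion (2) gives $\|e_i^{t-1}\|\le2(U_{t-A}+\dots+U_{t-1})$. By the triangle inequality, $K_t:=\max_i\|a_i^t\|$ therefore satisfies

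$$\Big(\sum_{t<\tau}K_t^2\Big)^{1/2}\le(1+2qA)\,U\le4\ell U.$$

We now regard the errors of the whole run as a single vector $Y\in(\mathbb R^d)^T$, with coordinates

$$Y_t=\sum_{j\le t}(1-q)^{t-j}\,\mathbb 1[j<\tau]\,N^j\qquad(0\le t<T).$$

By (3), $Y_t=\bar e^t$ for $t<\tau$.

Reveal each minibatch one index at a time, in uniformly random order. For $b<n$, the $k$th index $i$ of $I^j$ changes the conditional expectation of $N^j$ by $\frac{n-b}{b(n-k)}(a_i^j-a')$, where $a'$ is the mean of the $n-k+1$ entries of $a^j$ available at that draw. For $b=n$ we have $N^j=0$. In either case $N^j$ is a sum of $b$ martingale differences, each of norm at most $2K_j/b$.

Thus $Y$ is the endpoint of a martingale in $(\mathbb R^d)^T$. Since $\sum_{k\ge0}(1-q)^{2k}\le1/q$, its squared increments sum to at most $\frac4{bq}\sum_{j<\tau}K_j^2\le64\ell^2nU^2/b^2$. Proposition 1 gives

$$\|Y\|_{L^\ell}^2\le\frac{64\ell^4n}{b^2}\|U\|_{L^\ell}^2.$$

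Summing (5) shows that, for $k\le\tau$, the left side of (11) is at most

$$W:=\frac{2\Delta}\eta+2\|Y\|^2+\frac{2Tr^2}{\eta^2}.$$

In particular $U^2\le\sigma^2+2\eta^2\zeta^2W$, by the entrywise form of (1). Therefore

$$\|W\|_{L^{\ell/2}}\le\frac{2\Delta}\eta+\frac{2Tr^2}{\eta^2}+\frac{128\ell^4n}{b^2}\Big(\sigma^2+2\eta^2\zeta^2\|W\|_{L^{\ell/2}}\Big).$$

By the choice of $\eta$, the coefficient of $\|W\|_{L^{\ell/2}}$ on the right is at most $1/2$. So $\|W\|_{L^{\ell/2}}\le W_0/4$, and Markov's inequality gives $\mathbb P(W>W_0)\le2^{-\ell}$. Adding $\mathbb P(\tau<T)$ completes the proof. $\square$

*Proof of Theorem 2.* The choices of $T$ and $r$ give $W_0\le T\varepsilon_*^2/100$. Let $\mathcal B$ be the event that (11) holds for all $k\le T$ but none of $x^0,\dots,x^{T-1}$ is an SOSP. By Lemma 4 it suffices to prove $\mathbb P(\mathcal B)\le2^{-\ell}$. We may assume that $\mathcal B$ is nonempty.

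Call $t$ a *saddle time* if $\lambda_{\min}(\nabla^2f(x^t))<-\delta$. On $\mathcal B$, at most $T/100$ of the first $T$ iterates have gradient norm above $\varepsilon$. So there are more than $T/2$ saddle times before $T$. In particular $\delta\le L$ and $M\ge1$.

We first check that $T$ is large compared with $M$. At a saddle time, move a distance $2\delta/\rho$ along the least eigenvector, with the sign that makes the linear term nonpositive. By Assumption 4 this decreases $f$ by at least $2\delta^3/(3\rho^2)$. Hence (11) forces $W_0\ge\delta^3/(\eta\rho^2)$, and

$$T\ge100W_0/\varepsilon_*^2\ge100\ell M,\qquad J:=\Big\lfloor\frac T{2M}\Big\rfloor\ge\frac T{3M}\ge8\ell.$$

Let the algorithm run indefinitely. Let $t_1$ be the first saddle time, and $t_{j+1}$ the first saddle time at or after $t_j+M$. Say that trial $j$ *succeeds* if $t_j=\infty$, or if the iterate moves farther than $R$ from $x^{t_j}$ by time $t_j+M$. The pairs $(x^t,y^t)$ form a Markov chain. By Lemma 3, each trial therefore succeeds with probability at least $1/4$ given the earlier outcomes. The number $S$ of successes in the first $J$ trials thus satisfies $\mathbb E\,2^{-S}\le(7/8)^J$.

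The windows $[t_j,t_j+M)$ are disjoint and cover all saddle times. On $\mathcal B$ this implies $t_{J+1}<T$. By Cauchy–Schwarz, each of the $S$ successes then contributes at least $R^2/(2\eta^2M)\ge M\varepsilon_*^2/2$ to the sum in (11) with $k=T$. So $S\le T/(50M)\le J/16$ on $\mathcal B$, and

$$\mathbb P(\mathcal B)\le2^{J/16}(7/8)^J\le2^{-J/8}\le2^{-\ell}.\qquad\square$$

### C.3. Exponential Convergence under PL Condition (Proof of Theorem 3)

*Proof of Theorem 3.* Use (8) with $\alpha=\eta\mu\wedge(q/4)$. Assumption 6 gives $\mathbb E\|\nabla f(x^t)\|^2\ge2\alpha\Delta_t/\eta$, so

$$\sum_{t<T}\omega_t\big(\Delta_{t+1}-(1-\alpha)\Delta_t\big)\le\frac{13\eta n\sigma^2}{b^2}+\frac{r^2}{2\eta}\sum_{t<T}\omega_t.$$

The left side telescopes to $\omega_{T-1}\Delta_T-(1-\alpha)\Delta$, and $\sum_{t<T}\omega_t\le\omega_{T-1}/\alpha$. Dividing by $\omega_{T-1}$ gives the stated inequality.

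The condition on $r$ is exactly $r^2\le\eta\alpha\varepsilon/6$, so the noise term is at most $\varepsilon/12$. The complexity follows because $b/\alpha=O\big(\frac{Lb}\mu\vee\frac{\zeta\sqrt n}\mu\vee n\big)$. $\square$
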